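# On the price of time invariance in pathwise recovery of scattered missing values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper gives lower bounds for the spectrum degeneracy needed to recover $M$ scattered missing values of a sequence, without error, by convolution kernels. A class of sequences is defined by weighted integrability of the Z-transform and has a finite number $\nu$ of degeneracy points, counted with multiplicity. The class is fixed in advance, whereas the kernels may depend on the missing positions. For one kernel and $\sqrt\nu\le M\le\nu$, the density of recoverable patterns is at most $11M/\sqrt\nu$ times the density achieved by periodically located points. For a fixed number $k$ of kernels, the least $\nu$ that serves most patterns lies between constant multiples of $M^{1+1/k}(\ln M)^{-1/k}$ and $M^{1+1/k}$. The least $\nu$ that serves all patterns is exactly $\lceil M/k\rceil(M-1)+1$.

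**Key words:** data recovery, pathwise setting, spectrum degeneracy, time invariant kernels, lower bounds, birthday problem

## I. Introduction

Error-free recovery of missing data requires some redundancy in the signal. For stationary Gaussian sequences, the classical theory expresses this redundancy through zeros of the spectral density [1], [2]. Dokuchaev [3] obtained a pathwise counterpart. If the Z-transform of a square-summable sequence vanishes, at a mild rate, at $M$ equally spaced points of the unit circle, then $M$ consecutive missing values can be recovered. Moreover, one convolution kernel estimates all $M$ values.

The same setting was extended to scattered missing values in [4], using one degeneracy point with a rate that depends on the pattern. Zeros of higher order for summable sequences were used in [5]. These results are sufficient conditions, and the question of necessary conditions was raised in [3].

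Periodic degeneracy has an evident weakness for scattered data. With $\nu$ equally spaced points, recovery fails as soon as two missing times are congruent modulo $\nu$. The proportion of recoverable patterns is therefore the birthday probability

$$
b_\nu(M)=\prod_{j=1}^{M-1}\Bigl(1-\frac j\nu\Bigr)\le \exp\Bigl(-\frac{M(M-1)}{2\nu}\Bigr),\qquad M\le\nu . \tag{1}
$$

One might expect irregular points, multiple zeros, or kernels adapted to the pattern to remove this weakness. Theorem 1 shows that they do not: when $M^2/\nu$ is large, the periodic scheme has the best possible exponential rate. A few additional kernels do help, and Theorem 2 shows that $k$ kernels lower the required order to $M^{1+1/k+o(1)}$ and no further. Theorem 3 finds the exact order needed for all patterns.

The closest earlier bounds concern exact discretization of the $L_2$ norm of trigonometric polynomials with $M$ frequencies. By Lemma 1 below, this is the case of one kernel and simple zeros. If the nodes are chosen *after* the frequencies, then $M^2-M+1$ nodes suffice [6], and [7, Theorem 1.2] reduces this to $\binom M2+1$. Quadratic lower bounds for specially constructed frequency sets appear in [8, Section 3.5]. They rely on long intervals in the difference set, which typical patterns lack. For typical patterns and arbitrary degeneracy points, we know of no earlier lower bound beyond $\nu\ge M$.

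Several ideas are borrowed. Counting rank increments by symmetry comes from the area theorem for erasure codes [9], [10]. The construction in Theorem 2(ii) applies the principle of Bloom filters [11] and multiple lattices [12]. The lower bound in Theorem 2(i) uses the rescaling of Barthe and Forster [13], [14] and the matrix Chernoff inequality [15].

## II. Some definitions and background

Let $\mathbb T=\{z\in\mathbb C:|z|=1\}$. For $x\in\ell_2=\ell_2(\mathbb Z)$, its Z-transform is $X(z)=\sum_t x(t)z^{-t}$. Convolution is denoted by $\circ$. Intervals of times are intervals of integers.

A *weight* is a measurable function $w$ on $\mathbb T$, finite almost everywhere and bounded below by a positive constant. As in [3], let $\mathcal X(w)$ consist of all $x\in\ell_2$ with

$$
\|x\|_w=\frac1{2\pi}\int_{-\pi}^{\pi}w(e^{i\omega})\,|X(e^{i\omega})|\,d\omega<\infty .
$$

The Laurent polynomials $F$ for which $w|F|$ is integrable form an ideal of $\mathbb C[z,z^{-1}]$. We assume throughout that this ideal is nonzero, which excludes degeneracy of infinite order. It is then generated by a unique polynomial $P$ with $P(0)=1$. All roots of $P$ lie on $\mathbb T$, since any other linear factor could be divided out.

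**Definition 1.** The roots of $P$ are the *degeneracy points* of $w$, and $\nu=\deg P$ is the *order* of $w$. The weight is *periodic* if $P=1-\alpha z^\nu$, where $|\alpha|=1$ and $\nu\ge1$.

**Example 1.** Every polynomial $P$ with $P(0)=1$ and all roots on $\mathbb T$ arises from the weight $1/|P|$. The basic example of [3] is $w(z)=W(z^\nu)$ with $W(e^{i\omega})=(\pi-|\omega|)^{-1}$. It is periodic, with $P=1+z^\nu$.

We will work in the algebra

$$
V=\mathbb C[z,z^{-1}]/(P),\qquad \dim V=\nu .
$$

Multiplication by $z^t$ is invertible on $V$, and any $\nu$ consecutive powers of $z$ form a basis.

### The setting for scattered missing values

A *pattern* is a finite set $S\subset\mathbb Z$ of missing times. Let $\emptyset\ne R\subset S$. The estimates $(h\circ x)(r)$, $r\in R$, avoid all missing values exactly when $h$ vanishes on $R-S=\{r-s:r\in R,\ s\in S\}$; compare [4, Proposition 1].

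**Definition 2.** Let a weight $w$ be given.

(i) The pair $(R,S)$ is *recoverable* if there are kernels $h_n\in\ell_2$, vanishing on $R-S$, such that $\|x-h_n\circ x\|_{\ell_\infty}\to0$ for every $x\in\mathcal X(w)$.

(ii) The pattern $S$ is *$k$-recoverable* if it is a union of at most $k$ sets $R$ for which $(R,S)$ is recoverable.

Thus $k$ kernels are used at each level of accuracy. The case $k=1$ is the setting of [3], [4], and $k=|S|$ allows a separate kernel for each value. We allow complex kernels, so the lower bounds also cover the real kernels of [3]. The matching constructions below admit real kernels.

Let $p_{w,k}(M,L)$ be the proportion of tuples in $[-L,L]^M$ whose entries are distinct and form a $k$-recoverable pattern. Put

$$
p_w(M)=\lim_{L\to\infty}p_{w,1}(M,L).
$$

Lemma 2 will show that this limit exists.

## III. The main results

### A criterion of recoverability

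The first statement is an $L_1$ version of the classical duality for interpolation [2]; see [16] for related results in $L_2$.

**Lemma 1.** The pair $(R,S)$ is recoverable if and only if

$$
1\notin\operatorname{span}\{z^t:\ t\in(R-S)\setminus\{0\}\}\quad\text{in }V. \tag{2}
$$

In that case the kernels can be chosen so that their Z-transforms satisfy

$$
|1-H_n|\le\varepsilon_n\min(w,n),\qquad \varepsilon_n\to0 . \tag{3}
$$

They can be chosen real if $w(\bar z)=w(z)$.

Equivalently, (2) says that some linear functional $u$ on $V$ satisfies

$$
u(1)=1,\qquad u(z^{r-s})=0\quad(r\in R,\ s\in S,\ r\ne s). \tag{4}
$$

For simple roots, $u$ is a quadrature rule with nodes at the degeneracy points.

**Proposition 1.** Let $w$ have order $\nu$, and let $|S|=M\ge1$.

(i) If $S$ is $k$-recoverable for some $k$, then $\nu\ge M$.

(ii) If $w$ is periodic, then $S$ is 1-recoverable exactly when its elements are distinct modulo $\nu$. Hence $p_w(M)=b_\nu(M)$ for $M\le\nu$.

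(iii) If $S$ is an interval and $\nu=M$, then $S$ is 1-recoverable only if $w$ is periodic.

For consecutive missing values, therefore, the order used in [3] cannot be reduced, and at that order periodicity is forced.

### Typical patterns and one kernel

**Theorem 1.** Let $w$ be any weight of order $\nu\ge1$.

(i) For every $M\ge1$,

$$
\sum_{j\ge M}p_w(j)\le\frac{\nu}{M}\,p_w(M). \tag{5}
$$

(ii) For $\sqrt\nu\le M\le\nu$,

$$
p_w(M)\le\frac{11M}{\sqrt\nu}\,b_\nu(M). \tag{6}
$$

Consequently, the supremum $p^*_\nu(M)$ of $p_w(M)$ over all weights of order $\nu$ satisfies

$$
\frac{\ln p^*_\nu(M)}{\ln b_\nu(M)}\to1\qquad\text{as }M^2/\nu\to\infty,\quad M\le\nu. \tag{7}
$$

If one functional $u$ in (4) had to serve all patterns, a birthday bound would follow from Zykov's theorem on counting cliques [17]. The difficulty is that $u$ may be chosen from a $\nu$-dimensional space after the pattern is known.

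### Typical patterns and several kernels

**Theorem 2.** Let $k\ge1$ be fixed.

(i) There are $c_k>0$ and $M_k$ such that the following holds for $M\ge M_k$. If $w$ has order

$$
1\le\nu\le c_k\,M^{1+1/k}(\ln M)^{-1/k},
$$

then $p_{w,k}(M,L)\le1/M$ for every $L\ge\nu$.

(ii) For pairwise coprime positive integers $q_1,\dots,q_k$, the weight $w(z)=\sum_{i=1}^k|1-z^{q_i}|^{-1}$ has order $q_1+\dots+q_k-k+1$, and

$$
\liminf_{L\to\infty}p_{w,k}(M,L)\ge1-\frac{M^{k+1}}{q_1\cdots q_k}.
$$

For fixed $C>1$ and large $M$, one can take distinct primes $q_i$ between $CM^{1+1/k}$ and $2CM^{1+1/k}$. This serves a proportion at least $1-C^{-k}$ of the patterns. So the exponent $1+1/k$ is sharp, and it is attained by combining $k$ periodic schemes.

### The case of all patterns

**Theorem 3.** Let $1\le k\le M$. The least order of a weight for which every pattern of $M$ points is $k$-recoverable equals

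$$
\lceil M/k\rceil\,(M-1)+1 .
$$

It is attained with simple degeneracy points and real kernels.

This number decreases from $M^2-M+1$ for one kernel to $M$ for $M$ kernels.

## IV. A numerical example

Let $M=1000$. For consecutive missing values, one kernel and order $1000$ suffice.

For scattered values, take $k=4$ and the moduli $10000$, $10001$, $10003$, $10007$ in Theorem 2(ii). The order is $40008$, and at least 90 percent of the patterns are 4-recoverable in the limit of a long window. With one kernel, (1) and (6) give

$$
p_w(1000)\le55\,e^{-12.48}<3\cdot10^{-4}
$$

for every weight of the same order. To serve all patterns, four kernels need order $249751$, and one kernel needs order $999001$.

## V. Proofs

*Proof of Lemma 1.* Put $\Delta=R-S$, and let $E$ be the finite dimensional space of sequences supported on $-\Delta$. For $x\in E$ we have $X=\sum_{t\in\Delta}x(-t)z^t$. Hence (2) fails exactly when some $x\in E\cap\mathcal X(w)$ has $x(0)=1$. For such $x$, every kernel vanishing on $\Delta$ gives $(h\circ x)(0)=0$, so recovery is impossible.

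Assume (2), and put $w_n=\min(w,n)$. The sets $K_n=\{x\in E:\|x\|_{w_n}\le1\}$ are compact and decreasing. By monotone convergence, their intersection lies in $\mathcal X(w)$, so $x(0)=0$ on it. Therefore $\varepsilon_n=\max_{x\in K_n}|x(0)|\to0$.

By the Hahn–Banach theorem in the space $L_1$ with weight $w_n$, there is a function $G_n$ with $|G_n|\le\varepsilon_nw_n$ and

$$
\frac1{2\pi}\int_{-\pi}^\pi G_n(e^{i\omega})X(e^{i\omega})\,d\omega=x(0),\qquad x\in E.
$$

Its inverse transform $g_n\in\ell_2$ equals $1$ at zero and vanishes on $\Delta\setminus\{0\}$. So $H_n=1-G_n$ defines a kernel vanishing on $\Delta$. It satisfies (3), whence $\|x-h_n\circ x\|_{\ell_\infty}\le\varepsilon_n\|x\|_w$ on $\mathcal X(w)$. If $w(\bar z)=w(z)$, then $\bar h_n$ has the same properties, and so does $\operatorname{Re}h_n$. $\square$

*Proof of Proposition 1.* For $r\in S$, take a functional $u$ as in (4) for a part containing $r$. The functional $f\mapsto u(z^rf)$ equals $1$ at $z^{-r}$ and vanishes at the other elements $z^{-s}$, $s\in S$. These $M$ elements are thus independent, which proves (i).

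If $P=1-\alpha z^\nu$, then $z^t$ is a nonzero multiple of the basis element $z^{t\bmod\nu}$. This gives (ii).

In (iii), suppose that the coefficient of $z^j$ in $P$ is nonzero for some $0<j<M$. Then $z^{-j}P=0$ expresses $1$ through the powers $z^t$ with $0<|t|<M$, contrary to (2). $\square$

From now on $\nu\ge1$. Call a tuple $s\in\mathbb Z^M$ *good* if

$$
1\notin\operatorname{span}\{z^{s_a-s_b}:a\ne b\}.
$$

Good tuples have distinct entries, and they are precisely the tuples counted by $p_{w,1}$.

Densities in $\mathbb Z^n$ are taken along the cubes $[-L,L]^n$. Call a set *regular* if, for some $N\ge1$, it differs from a union of cosets of $N\mathbb Z^n$ by a set of density zero. Regular sets form a Boolean algebra and have densities. A map in $GL_n(\mathbb Z)$ preserves regular sets and their densities, because it permutes the cosets and changes the size of cubes by a bounded factor.

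**Lemma 2.** (i) Let $\Gamma_0\subset\mathbb C^*$ be a torsion-free group, and let

$$
f(s)=\sum_{\gamma\in\Gamma_0^n}\phi_\gamma(s)\,\gamma_1^{s_1}\cdots\gamma_n^{s_n}
$$

be a finite sum with polynomial coefficients $\phi_\gamma$, not all zero. Then the zeros of $f$ in $\mathbb Z^n$ have density zero.

(ii) The set of good tuples in $\mathbb Z^M$ is regular.

*Proof.* First let $n=1$, and put $r=\sum(1+\deg\phi_\gamma)$, summed over the nonzero terms. On an arithmetic progression of step $d\ge1$, the bases $\gamma^d$ remain distinct. The restriction of $f$ is therefore a nonzero linear recurrence of order $r$ with nonzero characteristic roots, and it cannot have $r$ consecutive zeros.

Szemerédi's theorem [18] states that a subset of $[-L,L]$ with no $r$-term progression has $o(L)$ elements, uniformly over such subsets. This proves (i) for $n=1$, uniformly for bounded $r$.

For $n>1$, collect the terms according to $s_n^j\gamma_n^{s_n}$. By induction, one of the coefficients is nonzero outside a set of density zero in $\mathbb Z^{n-1}$. The uniform estimate in the last variable completes the proof of (i).

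For (ii), let $\Gamma$ be the group generated by the roots $z_j$ of $P$, and let $N$ be the order of its torsion subgroup. Then $\Gamma_0=\{\gamma^N:\gamma\in\Gamma\}$ is torsion-free. In a fixed basis of $V$, the coordinates of $z^t$ have the form $\sum_j\phi_j(t)z_j^t$ with polynomials $\phi_j$.

Goodness is determined by which minors vanish in the matrix with columns $1$ and $z^{s_a-s_b}$, $a\ne b$. On each coset of $N\mathbb Z^M$, each minor either vanishes identically or is a function covered by (i). Its zero set is thus regular, and (ii) follows. $\square$

*Proof of Theorem 1.* Write $p=p_w$. Fix $K\ge0$ and consider the points

$$
(s_1,\dots,s_M,y_0,\dots,y_K)\in\mathbb Z^{M+K+1}.
$$

For $1\le a\le M$ and $0\le j\le K$, let $E_{a,j}$ be the set of points for which the tuple

$$
(s_1,\dots,s_M,\ y_0-y_j+s_a,\ \dots,\ y_{j-1}-y_j+s_a)
$$

is good. The substitution $y_i\mapsto y_i-y_j+s_a$ for $i<j$, with the other coordinates fixed, is unimodular. By Lemma 2, $E_{a,j}$ has density $p(M+j)$.

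At a point of $E_{a,j}$, the element $1$ lies outside the span of

$$
z^{s_b-s_a}\quad(b\ne a),\qquad z^{s_b-y_i+y_j-s_a}\quad(1\le b\le M,\ i<j).
$$

Multiplying by $z^{s_a-y_j}$, we obtain

$$
z^{s_a-y_j}\notin\operatorname{span}\{z^{s_b-y_i}:\ i\le j,\ (b,i)\ne(a,j)\}. \tag{8}
$$

Fix a point, and consider all pairs $(a,j)$ for which it belongs to $E_{a,j}$. The corresponding elements $z^{s_a-y_j}$ are linearly independent, since in a nontrivial relation a term with the largest $j$ would contradict (8). So there are at most $\nu$ such pairs. There are none unless $s$ is good. Hence

$$
\sum_{a=1}^M\sum_{j=0}^K\mathbb I_{E_{a,j}}\le\nu\,\mathbb I_{\{s\text{ is good}\}} .
$$

Taking densities and letting $K\to\infty$ proves (5).

Put $Q(m)=\sum_{j\ge m}p(j)$. By (5),

$$
Q(m+1)=Q(m)-p(m)\le(1-m/\nu)\,Q(m).
$$

With $m=\lceil\sqrt\nu\rceil$, (5) also gives $Q(1)\le m-1+\nu/m\le2\sqrt\nu$. Therefore $Q(m)\le2\sqrt\nu\,b_\nu(m)$ for $1\le m\le\nu$.

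Let $\sqrt\nu\le M\le\nu$ and $r=\lfloor\nu/M\rfloor$. Then $1\le r\le M$ and $r\ge\nu/(2M)$. Subtuples of good tuples are good, so $p$ is non-increasing. It follows that

$$
r\,p(M)\le Q(M-r+1)\le2\sqrt\nu\,b_\nu(M-r+1).
$$

The ratio $b_\nu(M)/b_\nu(M-r+1)$ is a product of $r-1$ factors, each at least $1-1/r$, so it is at least $1/e$. Hence $p(M)\le4e\,M\nu^{-1/2}b_\nu(M)$, which proves (6).

Finally, Proposition 1(ii) and (6) give

$$
0\le\ln p_\nu^*(M)-\ln b_\nu(M)\le\ln(11M/\sqrt\nu).
$$

Together with (1), this proves (7). $\square$

For Theorem 2, we need a normalization that holds even when the degeneracy points cluster or coincide.

**Lemma 3.** Let $L\ge\nu$. There are a linear isomorphism $B:V\to\mathbb C^\nu$ and numbers $\alpha_t\ge0$, equal to zero outside $[1,L]$, such that the vectors $\rho_t=\alpha_tB(z^t)$ satisfy

$$
\sum_t\rho_t\rho_t^*=(2L+1)I,\qquad|\rho_t|^2\le4\nu .
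$$

*Proof.* Let $N$ be the largest multiple of $\nu$ not exceeding $L$. Then $2L+1<4N$. Let $v_t$ be the coordinate vector of $z^t$ in a fixed basis. For $a\in\mathbb R^N$, put

$$
\Sigma(a)=\sum_{t=1}^Ne^{a_t}v_tv_t^*,\qquad\Phi(a)=\ln\det\Sigma(a)-\frac\nu N\sum_{t=1}^Na_t .
$$

Split $[1,N]$ into intervals $J$ of length $\nu$. Each gives a basis, so $\ln\det\Sigma(a)\ge C_J+\sum_{t\in J}a_t$ for a constant $C_J$. Averaging over $J$ shows that $\Phi$ is bounded below.

The gradient of $\Phi$ at a minimizer of $\Phi(a)+\varepsilon|a|^2$ therefore tends to zero as $\varepsilon\to0$. Since

$$
\partial\Phi/\partial a_t=e^{a_t}v_t^*\Sigma(a)^{-1}v_t-\nu/N,
$$

we can choose $a$ with $e^{a_t}v_t^*\Sigma(a)^{-1}v_t\le4\nu/(2L+1)$ for all $t\in[1,N]$. Take $\rho_t=\sqrt{(2L+1)e^{a_t}}\,\Sigma(a)^{-1/2}v_t$ on $[1,N]$, and $\rho_t=0$ elsewhere. $\square$

We use the following form of the matrix Chernoff inequality [15, Theorem 1.1]. Let $T$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\kappa$. Let $\mu_-$ and $\mu_+$ be the least and greatest eigenvalues of $\mathbb ET$. Then, for $d>\mu_+$,

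$$
\Pr\{\|T\|\ge d\}\le n\Bigl(\frac{e\mu_+}{d}\Bigr)^{d/\kappa},\qquad
\Pr\{\lambda_{\min}(T)\le\mu_-/2\}\le n\,e^{-\mu_-/(8\kappa)}. \tag{9}
$$

The sign $\preceq$ denotes the order on Hermitian matrices.

*Proof of Theorem 2.* We begin with (i). We will construct a matrix that is singular for every $k$-recoverable pattern, and then show that it is positive definite with high probability.

Choose the $M$ entries independently and uniformly from $[-L,L]$. Put $m=\lfloor M/(k+1)\rfloor$, and name $k+1$ disjoint groups of entries

$$
y_1,\dots,y_m;\qquad s^{(i)}_1,\dots,s^{(i)}_m\quad(1\le i\le k).
$$

Let $\Pi(t)=\rho_t\rho_t^*$, with $\rho_t$ from Lemma 3. For uniform $s\in[-L,L]$ and fixed $y$, we have

$$
\mathbb E_s\Pi(\pm(y-s))\preceq I,\qquad\mathbb E_s\Pi(y-s)=I\quad\text{if }0\le y\le L. \tag{10}
$$

Put $J=\{b:y_b\ge0\}$ and

$$
A_b^{(i)}=\frac1m\sum_{a=1}^m\Pi(y_b-s_a^{(i)}),\qquad
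T_i=\frac1m\sum_{b\in J}A_b^{(1)}\otimes\dots\otimes A_b^{(i)},\qquad T_0=\frac{|J|}m .
$$

*Step 1: recoverability makes $T_k$ singular.* Suppose that the entries are distinct and form a $k$-recoverable pattern. Take functionals $u_1,\dots,u_k$ as in (4), repeating one if there are fewer than $k$ parts. Write $u_i(f)=e_i^*B(f)$, where $e_i\in\mathbb C^\nu$ is nonzero.

Every $y_b$ belongs to some part $i$, and for that $i$ we have $e_i^*A_b^{(i)}e_i=0$. The quadratic form of $T_k$ thus vanishes at $e_1\otimes\dots\otimes e_k\ne0$.

*Step 2: bounds for norms.* Let $0<c\le1$ be a constant depending only on $k$, to be chosen below. Put

$$
\theta=c\,(M/\ln M)^{1/k},\qquad\kappa=8(k+1)\theta,\qquad d=20k\kappa,
$$

and assume that $\nu\le\theta M$. For large $M$,

$$
m\ge\frac M{2k+2},\qquad\nu\le M^2,\qquad\frac{4\nu}m\le\kappa,\qquad d\ge eM^{1/(2k)},\qquad d^k\le M .
$$

Conditioning on $y_b$ and using (9) and (10), we get

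$$
\Pr\{\|A_b^{(i)}\|>d\}\le\nu\,(e/d)^{20k}\le M^{-8}. \tag{11}
$$

For each fixed $s$, the same estimate holds for $C(s)=m^{-1}\sum_{b=1}^m\Pi(y_b-s)$. Let $\beta$ be the proportion of $s\in[-L,L]$ with $\|C(s)\|>d$. It depends only on $y_1,\dots,y_m$, and Markov's inequality gives $\Pr\{\beta>M^{-4}\}\le M^{-4}$.

*Step 3: induction over the tensor factors.* Let $\mathcal G_i$ be the event that

$$
\beta\le M^{-4},\qquad\|A_b^{(j)}\|\le d\quad(1\le b\le m,\ 1\le j\le i),\qquad T_i\succeq4^{-i-1}I .
$$

Since $\Pr\{y_b\ge0\}>1/2$, Hoeffding's inequality shows that $\mathcal G_0$ fails with probability at most $e^{-m/8}+M^{-4}$.

Condition on the $y_b$ and on the first $i-1$ groups, and assume $\mathcal G_{i-1}$. Define

$$
F(s)=\frac1m\sum_{b\in J}A_b^{(1)}\otimes\dots\otimes A_b^{(i-1)}\otimes\Pi(y_b-s).
$$

By (10) and the norm bounds,

$$
T_i=\frac1m\sum_{a=1}^mF(s_a^{(i)}),\qquad\mathbb E_sF(s)=T_{i-1}\otimes I,\qquad0\preceq F(s)\preceq d^{i-1}I\otimes C(s).
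$$

Let $\widetilde F(s)=F(s)$ when $\|C(s)\|\le d$, and $\widetilde F(s)=0$ otherwise. Then $\|\widetilde F(s)\|\le d^i$. We always have $\|C(s)\|\le4\nu$, so the truncation changes the expectation by at most $4\nu d^{i-1}\beta\le4/M$ in norm. For large $M$, this gives $\mathbb E_s\widetilde F(s)\succeq\frac12 4^{-i}I$.

Apply (9) to $m^{-1}\sum_a\widetilde F(s_a^{(i)})\preceq T_i$. The conditional probability that $T_i\succeq4^{-i-1}I$ fails is at most

$$
\nu^i\exp\Bigl(-\frac m{4^{i+2}d^i}\Bigr)\le M^{2k}\exp\Bigl(-\frac{\ln M}{(2k+2)\,4^{k+2}\,(160k(k+1)c)^k}\Bigr).
$$

Choose $c=c_k$ so small that the right side is at most $M^{-2}$. Using (11) as well, we find that $\mathcal G_k$ fails with probability at most

$$
e^{-m/8}+M^{-4}+k(M^{-7}+M^{-2})\le1/M
$$

for large $M$. On $\mathcal G_k$, the matrix $T_k$ is positive definite. By Step 1, this proves (i).

In (ii), $P$ is the least common multiple of the polynomials $1-z^{q_i}$. Any two of them share only the root $1$, which gives the stated order.

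Let $R_i$ consist of the entries that are not congruent to another entry modulo $q_i$. If $R_i$ is nonempty, then (2) holds for $(R_i,S)$ modulo $1-z^{q_i}$, and therefore modulo $P$. In the limit $L\to\infty$, a given entry lies outside $R_i$ with probability at most $M/q_i$. By the Chinese remainder theorem, these $k$ events are independent in the limit. A union bound over the $M$ entries completes the proof. $\square$

*Proof of Theorem 3.* For sufficiency, let $\nu=\lceil M/k\rceil(M-1)+1$. Take $w=1/|P|$, where $P$ has the roots $e^{i(j-(\nu+1)/2)}$, $1\le j\le\nu$. These roots are distinct, and $w(\bar z)=w(z)$.

Evaluation at the roots sends $z^t$ to a nonzero multiple of $(e^{ijt})_{j=1}^\nu$. The numbers $e^{it}$, $t\in\mathbb Z$, are distinct. By the Vandermonde determinant, any $\nu$ different powers of $z$ are independent in $V$. Split $S$ into at most $k$ parts $R$ of size at most $\lceil M/k\rceil$. Then $|R-S|\le|R|(M-1)+1\le\nu$, so (2) holds.

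For necessity, let $1\le\nu\le\lceil M/k\rceil(M-1)$; order zero is excluded by Proposition 1(i). Let $S_0=\{2,4,\dots,2^M\}$. Its $M(M-1)$ nonzero differences are distinct. We will show that some dilate of $S_0$ is not $k$-recoverable.

Take $N$ and $\Gamma_0$ from the proof of Lemma 2(ii). The group $\Gamma_0$ is free abelian. Choosing logarithms of a basis gives a homomorphism $\lambda:\Gamma_0\to\mathbb C$ with $e^{\lambda(\gamma)}=\gamma$.

The algebra $V$ is a product of local algebras, one for each distinct root $z_j$. In the $j$th factor, $z^N=z_j^N(1+\eta_j)$ with $\eta_j$ nilpotent. Hence $z^N=e^\xi$, where $\xi\in V$ has the components $\lambda(z_j^N)+\log(1+\eta_j)$. The subalgebra $V'=\mathbb C[\xi]$ has a basis $1,\xi,\dots,\xi^{r-1}$, where $1\le r\le\nu$.

For distinct integers $t_1,\dots,t_r$ and $\ell\in\mathbb C$, put

$$
D(\ell)=\det\bigl(e^{\ell t_1\xi},\dots,e^{\ell t_r\xi}\bigr),
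$$

computed in this basis. As $\ell\to0$, the divided difference of $\tau\mapsto e^{\tau\xi}$ at $\ell t_1,\dots,\ell t_j$ tends to $\xi^{j-1}/(j-1)!$. These divided differences are linear combinations of the columns, so $D(\ell)\ne0$ for small $\ell\ne0$.

On the other hand, $D(\ell)=\sum_\mu\phi_\mu(\ell)e^{\mu\ell}$, where $\mu\in\lambda(\Gamma_0)$ and the $\phi_\mu$ are polynomials, not all zero. Different $\mu$ give different bases $e^\mu\in\Gamma_0$. By Lemma 2(i), the integer zeros of $D$ have density zero.

We can therefore choose an integer $\ell\ge1$ for which $D(\ell)\ne0$ simultaneously for all $r$-element subsets of $(S_0-S_0)\setminus\{0\}$. Put $S=N\ell S_0$. Any $r$ of the elements $z^t$, $t\in(S-S)\setminus\{0\}$, then span $V'$, which contains $1$.

Every cover of $S$ by at most $k$ subsets has a part $R$ with $|R|\ge\lceil M/k\rceil$. The set $(R-S)\setminus\{0\}$ has $|R|(M-1)\ge\nu\ge r$ elements. So (2) fails for this part. $\square$

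## VI. On robustness with respect to noise

The lower bounds require no stability of the recovery and no restriction on the size of the kernels. By the proof of Lemma 1, failure already occurs for a noiseless sequence with finite support.

For the positive results, let $x=x_0+\eta$, where $x_0\in\mathcal X(w)$ and $\eta\in\ell_2$. Let $\sigma$ be the mean modulus of the Z-transform of $\eta$ over $\mathbb T$. Then (3) gives

$$
\|x-h_n\circ x\|_{\ell_\infty}\le\varepsilon_n\|x_0\|_w+n\varepsilon_n\sigma . \tag{12}
$$

In general, $\varepsilon_n$ depends on the pattern. For the construction in Theorem 2(ii), this dependence can be removed by the substitution used in [3]. Take $H_n$ and $\varepsilon_n$ from Lemma 1 for the weight $|1-z|^{-1}$ and one missing value. The kernel with transfer function $H_n(z^{q_i})$ is supported on the nonzero multiples of $q_i$, so it vanishes on $R_i-S$. It satisfies (3) for the weight of Theorem 2(ii). Thus (12) holds with $\varepsilon_n$ independent of $M$, the pattern, and the moduli.

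## VII. Discussion and future development

For the classes $\mathcal X(w)$ of finite order, the results show how far the periodic scheme of [3] can be improved. It is exactly optimal for consecutive missing values. For scattered values and one kernel, it is optimal in the sense of (7). For any fixed number of kernels, a combination of periodic schemes attains the best exponent.

Two gaps remain. First, we do not know whether the factor $11M/\sqrt\nu$ in (6) can be replaced by an absolute constant. It cannot be replaced by one: for $M\ge2$ and $\nu=M^2-M+1$, Theorem 3 gives $p_\nu^*(M)=1>b_\nu(M)$.

Second, the two bounds in Theorem 2 differ by a factor of order $(\ln M)^{1/k}$. For $k=1$ and $L\to\infty$, Theorem 1 shows that the threshold has order $M^2$, with no logarithm. The corresponding question for $k\ge2$ is open.
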